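# The price of safety in Bayesian optimization across noise models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) runs only experiments that it can certify in advance. We show that the cost of this restriction depends on the noise model. For every kernel on a finite domain and all independent noise that can be simulated, we give a safe algorithm. Up to logarithmic factors, its cost is the effective dimension $m$ of the kernel times the cost of measuring one function value. We then compare safe algorithms with algorithms that may experiment anywhere. For one constraint and i.i.d. noise with finite Fisher information, a unimodal density, or an atom, the worst-case ratio of their costs at accuracy $\delta$ and dimension $m\ge32$ is $m\,\omega(\delta/\sqrt m)/\omega(\delta)$. Here, $\omega$ is the Hellinger modulus of the noise, and the comparison holds up to polylogarithmic factors in cost and accuracy. In this sense, safety is free for every kernel under Gaussian, Student's-t, and Cauchy noise. Under uniform noise, it can cost a factor $\sqrt m$, even when every parameter is in fact safe.

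## I. Introduction

Tuning a controller on hardware requires few experiments, none of which may violate a constraint. Safe BO addresses both requirements by growing a set of certified parameters from a safe seed. Tokmak, Schön, and Baumann [1] proposed a single framework for safe BO under any noise from which one can draw samples. However, their confidence parameter contains the Euclidean norm of all past noise bounds, and they leave finite-time convergence open [1, Remark 1].

Their framework raises a more basic question: for a given noise model, how many more experiments does a safe algorithm need than an unrestricted one? In this article, we determine the worst-case factor for a broad class of noise laws. It is governed by how sharply the law reacts to small shifts, and heavy tails play no role. The two noise families in the synthetic examples of [1], uniform and Student's-t, behave differently.

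**Related work.** The analysis of SafeOpt [2], [3] bounds the number of experiments $t$ through the condition $t\gtrsim\beta_t^2\gamma_t|\bar R_0(S_0)|/\delta^2$. Here, $\beta_t$ is the confidence parameter, $\gamma_t$ the maximum information gain, and $\bar R_0(S_0)$ the reachable set. The cardinality factor can be removed [4]. Since $\beta_t^2$ is of order $\gamma_t$ [5], the condition remains quadratic in $\gamma_t$. Intervals that are valid for all adaptive designs cannot have a logarithmic $\beta_t$ in general [6], [7]. Unconstrained BO obtains a linear dependence by fixing large batches in advance [8], and general lower bounds match it [9]. Safe exploration cannot plan such batches, because each measurement may change what can be measured next.

Heavy-tailed, heteroscedastic, and other non-Gaussian noise is treated without the ordering constraints of safe exploration in [10]–[12]. For a single location parameter, the Hellinger modulus is the classical benchmark [13], and it is nearly attainable for unimodal densities [14]. We know of no published safe BO bound that is linear in the effective dimension for every kernel, and of no result on how the price of safety varies with the noise law.

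Our algorithm borrows several ideas. A linear bound for query sequences fixed in advance is known from selective sampling [15]. Checking a public model against hidden data with a random threshold comes from the reusable holdout [16], and our count of these checks resembles target charging [17]. Verifying the proposals of a randomized data structure, so that its randomness stays hidden, is used in dynamic algorithms [18].

**Contribution.** We work on finite domains with independent noise.

- **(C1)** For every kernel and every noise model that can be sampled, we give a safe BO algorithm whose cost is nearly linear in the effective dimension (Theorem 2).
- **(C2)** For i.i.d. noise, we prove lower bounds for every kernel (Theorem 3) and construct problems that separate safe from unrestricted optimization (Theorem 4).
- **(C3)** For i.i.d. noise with finite Fisher information, a unimodal density, or an atom, we determine the worst-case price of safety up to polylogarithmic factors in cost and accuracy (Theorem 5).

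## II. Problem setting and preliminaries

We state the optimization problem (Sec. II-A) and the quantities that describe the kernel and the noise (Sec. II-B).

### A. Optimization problem

Let $\mathcal A$ be a finite parameter set, $h_0$ the reward, and $h_i$, $i\in\mathcal I_{\mathrm g}$, the constraints. Write $\mathcal I=\{0\}\cup\mathcal I_{\mathrm g}$. An experiment at $a$ returns $h_i(a)+\epsilon_i$ for all $i\in\mathcal I$.

**Assumption 1.** Given the past, the noise vector of an experiment at $a$ has a law $P_a$ that depends only on $a$. We can draw independent samples, called scenarios, from every $P_a$.

No moments are assumed. We count experiments and treat scenarios as free.

**Assumption 2.** The kernel satisfies $k(a,a)\le1$, and each $h_i$ has norm $\|h_i\|_k\le1$ in the reproducing kernel Hilbert space (RKHS) of $k$.

Let $\phi(a)=k(\cdot,a)$ and $d_k(a,a')=\|\phi(a)-\phi(a')\|_k$. Then $|h_i(a)-h_i(a')|\le d_k(a,a')$. A parameter $a$ is *safe* if $h_i(a)\ge0$ for all $i\in\mathcal I_{\mathrm g}$, and a non-empty safe set $S_0$ is given. As in [1]–[3], define

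$$R_\delta(S)=S\cup\bigcap_{i\in\mathcal I_{\mathrm g}}\{a:\ \exists a'\in S,\ h_i(a')-\delta-d_k(a,a')\ge0\},$$

and let $\bar R_\delta(S_0)$ be the limit of iterating $R_\delta$ from $S_0$. The task is to return a parameter $\hat a$ such that

$$\hat a\text{ is safe}\qquad\text{and}\qquad h_0(\hat a)\ge\max_{a\in\bar R_\delta(S_0)}h_0(a)-\delta.\tag{1}$$

A safe algorithm must also run all its experiments at safe parameters.

### B. Effective dimension and Hellinger modulus

Call $Z\subseteq\mathcal A$ an *$r$-spike set* if, for every $z\in Z$, some $u_z$ with $\|u_z\|_k\le1$ satisfies $u_z(z)=r$ and vanishes on $Z\setminus\{z\}$. Equivalently, each $\phi(z)$ has distance at least $r$ from the span of the others. The *effective dimension* $D(r)$ is the largest size of an $r$-spike set. It is a scale-sensitive star number [19]. For the linear kernel on $\mathbb R^n$, we have $D(r)\le n$.

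Let $H^2(P,P')=1-\int\sqrt{\mathrm dP\,\mathrm dP'}$. For a law $P$ on $\mathbb R$ with shifts $P+x$, the *Hellinger modulus* is

$$\omega(s)=\sup_{|x|\le s}H^2(P,P+x).$$

Since $H$ is a shift-invariant metric,

$$\omega(x)\le\lceil x/s\rceil^2\,\omega(s)\le2(1+x^2/s^2)\,\omega(s)\qquad\text{for all }x,s>0.\tag{2}$$

## III. Framework for evaluating functions under general noise

We first turn repeated experiments into accurate readings (Sec. III-A). We then evaluate a function at many adaptively chosen parameters using few readings (Sec. III-B).

### A. Scenario-based readings

Let $\Psi_n$ consist of the $n$ order statistics on $\mathbb R^n$ and, optionally, one further statistic that is shift-equivariant, i.e., $\psi(y+c\mathbf 1)=\psi(y)+c$.

Fix a pair $(i,a)$, an accuracy $s>0$, and an integer $L\ge1$. A *block* is a vector of $n$ independent draws of the $i$th noise component at $a$. For independent blocks $\epsilon,\epsilon'$, put

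$$p(\psi)=\mathbb P\big[|\psi(\epsilon)-\psi(\epsilon')|\le s\big].$$

Let $N_{i,a}(s)$ be the smallest power of two $n$ for which some $\psi\in\Psi_n$ has $p(\psi)\ge3/4$. Let $N(s)=\max_{i,a}N_{i,a}(s)$.

We select a block length by a scenario program with discarded constraints [20]. For $n=1,2,4,\dots$, draw $M_n=\lceil8(L+2\log(4n))\rceil$ pairs of scenario blocks. Stop as soon as some $\psi\in\Psi_n$ satisfies $|\psi(\tilde\epsilon)-\psi(\tilde\epsilon')|\le s$ for at least half of the pairs. This *calibration succeeds* if it returns $n\le N(s)$ and a statistic with $p(\psi)\ge1/4$.

A *reading* of $h_i(a)$ is the median of $32L+1$ independent copies of $\psi(y)-\psi(\tilde\epsilon)$. In each copy, $y$ holds $n$ new measurements and $\tilde\epsilon$ is a new scenario block.

**Lemma 1 (Readings).** Under Assumption 1, calibration succeeds with probability at least $1-e^{-L}$. Given a successful calibration, a reading uses at most $(32L+1)N(s)$ experiments. Its error is symmetric about zero and exceeds $s$ in absolute value with probability at most $2e^{-L}$.

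*Proof.* By Hoeffding's inequality, a statistic with $p(\psi)<1/4$ passes with probability at most $e^{-M_n/8}\le e^{-L}/(16n^2)$. A statistic with $p(\psi)\ge3/4$ fails with at most the same probability. Since $|\Psi_n|\le2n$, a union bound gives the first claim.

By equivariance, each copy has error $\psi(\epsilon)-\psi(\tilde\epsilon)$. This error is symmetric, and hence so is that of the median. Each copy has error above $s$ with probability at most $3/8$. The median therefore does so with probability at most $e^{-2(32L+1)/64}\le e^{-L}$. The lower tail is the same. ∎

**Lemma 2 (Block lengths).** Consider one law $P$ and $s\in(0,1]$. Order statistics give $N(s)=O(s^{-2})$. If $P$ has finite Fisher information, an atom, or a unimodal density, then

$$N(s)\,\omega(s)\le c_P\log(2/s)\tag{3}$$

for a constant $c_P$. In the unimodal case, (3) uses an optional statistic that depends on $P$.

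*Proof.* Suppose a closed interval of length $s$ has mass $q$, with mass $q_0$ to its left. By Hoeffding's inequality, the order statistic of rank $\lceil n(q_0+q/2)\rceil$ misses this interval with probability at most $2e^{-nq^2/2}$. Hence $N(s)\le12/q^2$. Subdividing an interval of mass at least $1/2$ shows that $q$ can be taken at least proportional to $s$. This proves the first claim. It also proves (3) for finite Fisher information $I_P$, since then $\omega(s)\le I_Ps^2/8$. If $P$ has an atom, $q$ is bounded below and $\omega\le1$.

If the density is unimodal, its square root is an integral of indicators of nested intervals. The overlap of two nested intervals does not increase as one of them is shifted further in either direction. Thus, $\omega(s)=H^2(P,P+s)$.

By [14, Theorem 1.6], there is a universal $C_0$ such that, for $n\ge C_0$, some estimator recovers any shift of $P$ from $n$ samples with probability at least $15/16$ to within

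$$\rho_n=4\sup\{x:\ H^2(P,P+x)\le C_0\log(n)/n\}.$$

For a bounded loss, the minimax risk of a location problem is the infimum of the risks of equivariant estimators [21]. Some equivariant statistic therefore has error at most $\rho_n$ with probability at least $7/8$. It satisfies $p(\psi)\ge3/4$ once $C_0\log(n)/n<\omega(s/8)$. By (2), $\omega(s/8)\ge\omega(s)/64$ and $\omega(s)\ge s^2\omega(1)/4$, which gives (3). ∎

### B. Evaluation along adaptive sequences

For $\delta,\kappa\in(0,1)$, set

$$L=\Big\lceil\log\frac{9|\mathcal I||\mathcal A|}{\kappa}\Big\rceil,\qquad s=\frac{\delta}{60L^{3/2}},\qquad b=5s\sqrt L,\qquad G=2D(s)\log_2\frac1s.\tag{4}$$

Given a list of parameters $x_j$ with readings $y_j$, let $K$ be its kernel matrix, $\mathbf k(a)=(k(x_j,a))_j$, and $w(a)=(K+s^2I)^{-1}\mathbf k(a)$. The Gaussian process mean and variance are

$$\mu(a)=w(a)^\top y,\qquad\sigma^2(a)=k(a,a)-w(a)^\top\mathbf k(a).$$

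For an empty list, $\mu=0$ and $\sigma^2(a)=k(a,a)$. Expanding the square gives

$$\sigma^2(a)=\Big\|\phi(a)-\sum_jw_j(a)\phi(x_j)\Big\|_k^2+s^2\|w(a)\|_2^2.\tag{5}$$

We write $\mu_j,\sigma_j$ when only the first $j$ entries are used.

**Lemma 3 (Uncertain entries).** Under Assumption 2, a list of length $M$ has at most $(M+G)/2$ indices $j$ with $\sigma_{j-1}(x_j)>2s$.

*Proof.* Taking Schur complements and expanding in principal minors,

$$\prod_{j=1}^M\Big(1+\frac{\sigma_{j-1}^2(x_j)}{s^2}\Big)=\det(I+K/s^2)=\sum_{Z\subseteq\{1,\dots,M\}}\det(K_Z/s^2).$$

Let $Z$ index the largest term, which is at least one. For $z\in Z$, maximality gives $\det K_Z/\det K_{Z\setminus\{z\}}\ge s^2$. This ratio is the squared distance of $\phi(x_z)$ from the span of the other features in $Z$. Thus, $|Z|\le D(s)$, and Hadamard's inequality bounds the term by $s^{-2D(s)}=2^G$. The sum is at most $2^{M+G}$, while every index in question contributes a factor above four. ∎

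For each $i$, we keep a *hidden* list and a *public* list, both initially empty. The hidden list only decides whether a parameter deserves a new reading. Its values are never returned.

**Algorithm 1: Evaluate$(i,a)$**

1. Calibrate $(i,a)$. If $\sigma^{\rm hid}(a)>2s$, append a reading at $a$ to the hidden list.
2. Draw $\zeta\sim\mathrm{Exp}(1)$ and set $\tau=b(1+4L-4\zeta)$.
3. If $|\mu^{\rm hid}(a)-\mu^{\rm pub}(a)|<\tau-2b$, return $\mu^{\rm pub}(a)$.
4. Take a new reading $y$ at $a$.
5. If $|y-\mu^{\rm pub}(a)|<\tau$, return $\mu^{\rm pub}(a)$. Otherwise, append $(a,y)$ to the public list and return $y$.

**Theorem 1 (Adaptive evaluation).** Let Assumptions 1 and 2 hold. Call Algorithm 1 on distinct pairs $(i,a)$, each chosen as a function of the values returned so far. With probability at least $1-\kappa$, every returned value is within $\delta/2$ of $h_i(a)$, and the total number of experiments is at most

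$$t^\star=(32L+1)\,N(s)\,\big(|\mathcal I|(9G+4)+4L\big).\tag{6}$$

*Proof.* Let $Q=|\mathcal I||\mathcal A|$. For every pair, draw in advance its calibration, its threshold, and the errors of its two possible readings. Given the calibrations, all these errors and thresholds are independent. Except with probability $6Qe^{-L}$, all calibrations succeed, all reading errors are at most $s$, and all thresholds are at least $b$.

Define the *reference run* by deleting line 3 and using the same random variables. We analyze this run and show that the actual run follows it.

*Step 1: the hidden model is accurate in the reference run.* The values returned in this run do not depend on the hidden readings. Hence, neither do its calls or the weights $w(a)$ of its hidden lists. Condition on everything except the hidden reading errors.

After line 1, $\sigma^{\rm hid}(a)\le2s$, because the variance at a listed parameter is at most $s^2$. By (5), $\|w(a)\|_2\le2$, and noise-free readings would give error at most $2s$. Replace each hidden error by zero if it exceeds $s$ in absolute value. By symmetry, the resulting independent variables have mean zero. Their weighted sum exceeds $2s\sqrt{2L}$ in absolute value with probability at most $2e^{-L}$. Outside a further event of probability $2Qe^{-L}$, every call therefore has

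$$|\mu^{\rm hid}(a)-h_i(a)|\le2s+2s\sqrt{2L}\le b.\tag{7}$$

*Step 2: the two runs agree.* Suppose they agree before a call. If the reference run appends $y$, then $|y-\mu^{\rm pub}(a)|\ge\tau$. By (7), $|\mu^{\rm hid}(a)-\mu^{\rm pub}(a)|\ge\tau-2b$, so the actual run reaches line 4 and appends the same reading. Otherwise, both runs return $\mu^{\rm pub}(a)$. By induction, they have the same calls, lists, and returned values.

A returned reading has error at most $s$. By line 5 of the reference run, a returned mean has error at most $\tau+s\le6bL=\delta/2$.

*Step 3: the lists are short.* Every entry of a hidden list is counted by Lemma 3, so its length is at most $G$. For a public list of length $M$, we use the ridge regression identity [22]

$$\sum_{j=1}^M\frac{(y_j-\mu_{j-1}(x_j))^2}{s^2+\sigma_{j-1}^2(x_j)}=y^\top(K+s^2I)^{-1}y=\min_u\Big\{\|u\|_k^2+\sum_{j=1}^M\frac{(y_j-u(x_j))^2}{s^2}\Big\}.$$

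Choosing $u=h_i$ bounds the right side by $1+M$. Every numerator on the left is at least $b^2\ge25s^2$. By Lemma 3, at least $(M-G)/2$ denominators are at most $5s^2$. Thus, $5(M-G)/2\le1+M$, which gives $M\le2G+1$.

*Step 4: line 4 is rarely reached.* For a call of the reference run, let $x=|h_i(a)-\mu^{\rm pub}(a)|$ before any update, and define

$$X=\mathbb 1\{\tau\le x+3b\},\qquad Y=\mathbb 1\{\tau\le x-b\}.$$

On the events above, the actual run reaches line 4 only if $X=1$, and $Y=1$ forces a public entry. The threshold is independent of the earlier calls, and

$$\mathbb P[\tau\le v]=\min\{1,e^{(v-b(1+4L))/(4b)}\}.$$

The conditional means therefore satisfy $p_X\le e\,p_Y$. Since $Y\le X$, the conditional mean of $e^{X/4-Y}$ is

$$1+(e^{1/4}-1)p_X-e^{1/4}(1-e^{-1})p_Y\le1.$$

Multiplying over the calls and applying Markov's inequality gives $\sum X\le4\sum Y+4L$, except with probability $e^{-L}$.

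The number of readings is thus at most $|\mathcal I|G+4|\mathcal I|(2G+1)+4L$, and Lemma 1 gives (6). The total failure probability is at most $9Qe^{-L}\le\kappa$. ∎

Step 2 is what permits the fixed-design bound (7) along an adaptive run. On the good event, the hidden noise affects how many experiments we conduct but not where the exploration goes.

## IV. Safe BO across noise models

We present the algorithm (Sec. IV-A) and its guarantees (Sec. IV-B).

### A. Algorithm

**Algorithm 2: Safe BO with a hidden model**

1. Set $S=S_0$.
2. While $S$ contains an unevaluated parameter, let $a$ be the first one in a fixed order.
   - Set $\hat h_i(a)=\text{Evaluate}(i,a)$ for all $i\in\mathcal I$.
   - Add to $S$ every $a'$ such that, for each $i\in\mathcal I_{\mathrm g}$, some evaluated $a''$ has $\hat h_i(a'')-\delta/2-d_k(a',a'')\ge0$.
3. Return a maximizer $\hat a$ of $\hat h_0$ over $S$.

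The algorithm does not need to know $D(s)$ or $N(s)$.

### B. Safety and optimality

**Theorem 2 (Safety and optimality).** Let Assumptions 1 and 2 hold and $\delta,\kappa\in(0,1)$. With probability at least $1-\kappa$, Algorithm 2 experiments only at safe parameters, stops after at most $t^\star$ experiments, and satisfies (1).

*Proof.* Work on the event of Theorem 1. When $a'$ is added, each constraint satisfies

$$h_i(a')\ge h_i(a'')-d_k(a',a'')\ge\hat h_i(a'')-\delta/2-d_k(a',a'')\ge0.$$

Hence $S$ is safe, and it contains all experiments and the output.

At termination, every element of $S$ has been evaluated. Since $\hat h_i-\delta/2\ge h_i-\delta$ on $S$, we have $R_\delta(S)=S$ and thus $\bar R_\delta(S_0)\subseteq S$. Finally, a maximizer of $\hat h_0$ is $\delta$-optimal in $S$. ∎

Up to logarithmic factors, the cost per function is $(1+D(s))N(s)$, which establishes (C1). It is finite for every noise model in Assumption 1, including heteroscedastic noise without a mean.

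**Remark 1 (Information gain).** Let $\gamma_t$ be defined with regularizer $\eta$, and put $q=\lceil\eta/s^2\rceil$. Repeating each point of a largest $s$-spike set $q$ times gives $t=qD(s)$ points with information gain at least $D(s)\log(2)/2$. Hence $t\le3q\gamma_t$. Since $N(s)=O(s^{-2})$, Theorem 2 replaces the usual condition $t\gtrsim\gamma_t^2/\delta^2$ by $t\gtrsim\gamma_t/\delta^2$, up to logarithms.

For Matérn kernels of smoothness $\nu>1/2$ on subsets of $[0,1]^n$, the bound $\gamma_t=\tilde O(t^{n/(2\nu+n)})$ [23] yields $\tilde O(\delta^{-2-n/\nu})$ experiments. With the same bound, the quadratic condition gives no guarantee for $\nu\le n/2$.

## V. The price of safety

We prove lower bounds (Sec. V-A), separate safe from unrestricted optimization (Sec. V-B), and combine the results (Sec. V-C). Throughout, Assumptions 1 and 2 hold together with the following.

**Assumption 3.** There is one constraint. At every parameter, the two noise components are independent with the same law $P$.

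Fix $k$, $\mathcal A$, and $P$. Let $T_{\rm free}(\delta)$ be the smallest $T\ge1$ such that, for every $S_0$, some algorithm with at most $T$ experiments achieves (1) with probability at least $9/10$ on every instance. Define $T_{\rm safe}(\delta)$ in the same way, except that success also requires all experiments to be safe. The algorithms may be randomized and may know $P$.

### A. Lower bounds for every kernel

**Lemma 4 (Change of measure).** Let two instances differ in one function, by $\Delta(a)$ at $a$. For an algorithm with a bounded number of experiments $a_t$, let $\mathbb P,\mathbb P'$ be the laws of its runs, and put $J=\sum_tH^2(P,P+\Delta(a_t))$. If some event $E$ has $\mathbb P[E]-\mathbb P'[E]\ge1/5$, then $\mathbb E_{\mathbb P}J\ge1/2000$.

*Proof.* If $J\le c<1$ on every run, then $H^2(\mathbb P,\mathbb P')\le c$. To see this, fix the internal randomness and use induction on the number of experiments. If the first experiment contributes $c_1$ to $J$, the affinity $1-H^2$ is at least $(1-c_1)(1-c+c_1)\ge1-c$.

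Now halt the given algorithm before any experiment that would raise $J$ above $c=1/200$. The laws of the halted runs are within total variation distance $\sqrt{2c}=1/10$. Therefore, $\mathbb P[E,\ J\le c]\le\mathbb P'[E]+1/10$, and so $\mathbb P[J>c]\ge1/10$. ∎

**Theorem 3 (Lower bounds).** For any kernel, finite domain, law $P$, and $r>0$, let $m=D(r)$.

(a) If $m\ge32$, then $T_{\rm free}(r/8)\ge1/\big(12000\,\omega(r/\sqrt m)\big)$.

(b) If $m\ge2$ and the domain is restricted to a largest $r$-spike set, then $T_{\rm free}(r/2)\ge(m-1)/\big(2000\,\omega(r)\big)$.

*Proof.* Take $h_1=0$ and let $S_0$ be the whole domain. Fix a successful algorithm with budget $T$ and a largest $r$-spike set $Z$. Probabilities and expectations refer to $h_0=0$ unless stated otherwise.

(a) On the finite-dimensional RKHS, define

$$\Sigma=\frac1T\,\mathbb E\sum_t\phi(a_t)\phi(a_t)^*,\qquad\bar\phi=\mathbb E\,\phi(\hat a),\qquad\lambda=\frac m{2r^2},\qquad V=I+\lambda\Sigma.$$

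Let $a^\circ$ attain $\rho=\max_a\|\phi(a)-\bar\phi\|_{V^{-1}}$. We first show that $\rho\ge r/4$.

Put $W=V+\lambda\bar\phi\bar\phi^*$ and $\rho'=\max_a\|\phi(a)\|_{W^{-1}}$. Then $\rho'\le\rho+\lambda^{-1/2}\le\rho+r/4$. With $F=r^{-2}\sum_{z\in Z}\phi(z)\phi(z)^*$,

$$\operatorname{tr}\big(I-(I+F)^{-1}\big)\le\operatorname{tr}\big(I-(W+F)^{-1}\big)\le\operatorname{tr}\big(W^{-1}(W+F-I)\big)\le\Big(2\lambda+\frac m{r^2}\Big)\rho'^2.$$

The right side equals $2m\rho'^2/r^2$. The left side equals $\sum_{j=1}^m1/(1+\xi_j)$, where the $\xi_j$ are the eigenvalues of $r^2K_Z^{-1}$. The spike property bounds each diagonal entry of this matrix by one, so $\sum_j\xi_j\le m$. By convexity, the left side is at least $m/2$. Hence $\rho'\ge r/2$ and $\rho\ge r/4$.

Consider the alternative reward $f=V^{-1}(\phi(a^\circ)-\bar\phi)/\rho$. Since $\langle f,Vf\rangle=1$, we have $\|f\|_k\le1$ and $\langle f,\Sigma f\rangle\le2r^2/m$.

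The function $f-\langle f,\bar\phi\rangle$ takes values in $[-\rho,\rho]$, equals $\rho$ at $a^\circ$, and has mean zero at $\hat a$. By Markov's inequality, its value at $\hat a$ is below $\rho/2$ with probability at least $1/3$. If $f$ is the reward, this event violates (1) and has probability at most $1/10$. Lemma 4 and (2) give

$$\frac1{2000}\le2\,\omega(r/\sqrt m)\;\mathbb E\sum_t\Big(1+\frac{m f(a_t)^2}{r^2}\Big)\le6T\,\omega(r/\sqrt m).$$

(b) At least $m-1$ points $z\in Z$ have $\mathbb P[\hat a\ne z]\ge1/2$. Under the reward $u_z$, this event has probability at most $1/10$. By Lemma 4, the expected number of experiments at each such $z$ is at least $1/(2000\,\omega(r))$. Summing gives the claim. ∎

Under (3), part (b) shows that the product form of Theorem 2 is needed for every kernel on a suitable subdomain. Part (a) allows an unrestricted algorithm to be much faster on other domains. We show next that this happens.

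### B. Separating safe and unrestricted optimization

In the following problem, a safe algorithm must measure about $m$ values to accuracy $\delta$, one after another. An unrestricted algorithm can instead measure a few random directions to accuracy about $\delta/\sqrt m$. The construction combines the binary-tree factorization of threshold functions [24] with the sketch of [25].

**Theorem 4 (Separation).** Let $m=2^\ell\ge4$ and $0<\delta\le1/(32\ell)$. There is a set $\mathcal A$ of $O(m^4)$ points in the unit ball of $\mathbb R^{2m-1}$ such that, for the linear kernel, every law $P$, and every $\alpha\ge1$,

$$T_{\rm safe}(\delta)\ge\frac{m-2}{2000\,\omega(8\delta)},\qquad T_{\rm free}(\delta/\alpha)\le C\ell^4\alpha^3\,N\Big(\frac{\delta}{512\,\alpha\ell\sqrt{2m}}\Big),$$

where $C$ is universal. The first bound holds for the expected cost on an instance in which every parameter is safe and $\bar R_\delta(S_0)=\mathcal A$.

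*Proof.* *Construction.* Index the coordinates of $\mathbb R^q$, $q=2m-2$, by the proper dyadic subintervals of $\{0,\dots,m-1\}$. For $0\le i<m$, let $v_i$ be $\ell^{-1/2}$ times the indicator of the $\ell$ intervals containing $i$. For $1\le j<m$, partition $\{j,\dots,m-1\}$ into at most $\ell$ dyadic intervals, and let $\theta_j$ be $\ell^{-1/2}$ times their indicator. All these vectors have norm at most one, and

$$\theta_j^\top v_i=\mathbb 1\{i\ge j\}/\ell.\tag{8}$$

Let $U\subset\{\pm q^{-1/2}\}^q$ be a family of at most $(2q)^4$ vectors such that a uniformly drawn member has four-wise independent uniform signs. Polynomials of degree at most three over a binary field provide such a family.

Put $B_0=\{v_0\}$, and define a path and a cloud around its end by

$$B_j=\Big\{v_{j-1}+\frac t{16\ell}(v_j-v_{j-1}):\ t=1,\dots,16\ell\Big\}\quad(1\le j<m),\qquad B_m=\Big\{v_{m-1}+\frac u{8\ell}:\ u\in U\Big\}.$$

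The domain consists of the points $16\ell\delta\,(1,x)$ with $x\in\bigcup_jB_j$, which we identify with $x$. They lie in the unit ball. The admissible functions are $16\ell\delta\,(c+\theta^\top x)$ with $c^2+\|\theta\|_2^2\le1$.

*Safe algorithms.* Take $S_0=B_0$, the constraint $h_1\equiv4\delta$, and the reward $h_0(x)=16\ell\delta\,\theta_{m-1}^\top x$. Consecutive points of the path are within kernel distance $2\delta$, and so are $v_{m-1}$ and each cloud point. Thus, every parameter is safe and reachable. The reward is zero on $B_0,\dots,B_{m-2}$ and equals $16\delta$ at $v_{m-1}$. A successful output must therefore lie in $B_{m-1}\cup B_m$.

For $1\le j\le m-2$, consider the admissible constraint

$$g_j(x)=4\delta-8\ell\delta\,\theta_j^\top x.$$

By (8), it equals $h_1$ on $B_0,\dots,B_{j-1}$, differs from it by at most $8\delta$ on $B_j$, and is at most $-3\delta$ on all later sets.

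Stop the algorithm when it first selects a point of a set after $B_j$, either for an experiment or as its output. This happens with probability at least $9/10$ under $h_1$ and at most $1/10$ under $g_j$. Until then, only experiments in $B_j$ distinguish the instances. By Lemma 4, their expected number under $h_1$ is at least $1/(2000\,\omega(8\delta))$. The sets $B_1,\dots,B_{m-2}$ are disjoint by (8), so summing proves the first bound.

*Unrestricted algorithms.* It suffices to estimate both functions everywhere to within $\delta/(2\alpha)$. Running Algorithm 2 on these estimates with accuracy $\delta/\alpha$ then achieves (1) without further experiments.

Let $h=16\ell\delta\,(c+\theta^\top x)$ be either function, and take readings of accuracy $s'=\delta/(512\,\alpha\ell\sqrt{2m})$. Let $y$ be a reading at $v_{m-1}$, and let $y_u$ be a reading at $v_{m-1}+u/(8\ell)$ for a uniform $u\in U$. Fix a domain point $x$ and put $z=x-v_{m-1}$, so that $\|z\|_2\le2$. If both readings are accurate,

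$$\big|\,8\ell q\,(y_u-y)\,u^\top z-16\ell\delta\,q\,(\theta^\top u)(u^\top z)\,\big|\le16\ell qs'\,|u^\top z|.$$

The first term inside the absolute value is our estimator. By four-wise independence, the second has mean $h(x)-h(v_{m-1})$ and second moment at most $3(16\ell\delta)^2\|\theta\|_2^2\|z\|_2^2\le(56\ell\delta)^2$. The right side has root mean square at most $32\ell\sqrt q\,s'\le\delta/(16\alpha)$.

Average the estimator over $\lceil(896\,\ell\alpha)^2\rceil$ independent draws of $u$. Its error is bounded by a function of these draws alone, with root mean square at most $\delta/(8\alpha)$. This bound is at most $\delta/(4\alpha)$ with probability at least $3/4$. The median of $O(\log|\mathcal A|)=O(\ell)$ such averages is therefore accurate to $\delta/(4\alpha)$ for all $x$ simultaneously, with probability at least $39/40$. Adding $y$ gives the required estimate.

The same $O(\ell^3\alpha^2)$ readings serve all $x$. By Lemma 1 with $L=O(\log(2\ell\alpha))$, the calibration succeeds and all readings are accurate with probability at least $39/40$. A union bound over the two functions proves the second claim. ∎

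### C. Dependence on the noise model

Define

$$\Pi(m,\delta)=\frac{m\,\omega(\delta/\sqrt m)}{\omega(\delta)}.$$

**Theorem 5 (Price of safety).** Let Assumptions 1–3 hold, and let $P$ have finite Fisher information, an atom, or a unimodal density. There is a constant $C$, depending only on $P$, with the following properties.

(a) For any kernel, finite domain, and $\delta\in(0,1)$, take $L$ and $s$ from (4) with $\kappa=1/10$. If $m=D(s)\ge32$, then

$$T_{\rm safe}(\delta)\le C\,L^5\log^2(1/s)\;\Pi(m,\delta)\;T_{\rm free}(s/8).$$

(b) The problems of Theorem 4 have $D(r)<2m$ for all $r>0$ and satisfy, for every $\alpha\ge1$,

$$T_{\rm safe}(\delta)\ge\frac{\Pi(m,\delta)}{C\alpha^6\log^7(m/\delta)}\;T_{\rm free}(\delta/\alpha).$$

*Proof.* (a) Halt Algorithm 2 after $t^\star$ experiments. Theorem 2 and (3) give

$$T_{\rm safe}(\delta)\le CL^2\log^2(1/s)\,\frac m{\omega(s)}.$$

By (2), $1/\omega(s)\le CL^3/\omega(\delta)$. Theorem 3(a) and the monotonicity of $\omega$ give $T_{\rm free}(s/8)\ge1/(12000\,\omega(\delta/\sqrt m))$. Combining these bounds proves the claim.

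(b) The features lie in $\mathbb R^{2m-1}$, which bounds $D(r)$. Theorem 4 and (2) give $T_{\rm safe}(\delta)\ge m/(C\omega(\delta))$. For $s'$ as in its proof, (2) and (3) give

$$N(s')\le\frac{C\alpha^3\ell^2\log(m/\delta)}{\omega(\delta/\sqrt m)}.$$

Substituting this into the bound on $T_{\rm free}$ completes the proof. ∎

Part (a) compares accuracies that differ by a polylogarithmic factor. Part (b) persists under the same change, by taking $\alpha=8\delta/s$. The two bounds therefore match up to polylogarithmic factors, which establishes (C3).

The standard Hellinger rates of common laws give the following values, with such factors omitted.

| Noise law | $\omega(s)$ | Cost of Algorithm 2 | Worst-case price of safety |
|---|---|---|---|
| Gaussian, Laplace, Student's-t, Cauchy | $s^2$ | $m/\delta^2$ | $1$ |
| Gamma with shape $p\in(0,2)$ | $s^p$ | $m/\delta^p$ | $m^{1-p/2}$ |
| Uniform, exponential, Pareto | $s$ | $m/\delta$ | $\sqrt m$ |
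| Any law with an atom | $1$ | $m$ | $m$ |

Order statistics suffice in every row, and the middle two rows use the block minimum. Thus, one algorithm attains all the listed costs from scenarios alone. The last column is a worst case over kernels and domains, and a particular problem may have a smaller price.

## VI. Conclusions

On finite domains, safe BO under independent noise that can be sampled needs only about as many accurate readings as the effective dimension of the kernel (C1). For i.i.d. noise, we gave lower bounds for every kernel and a family of problems that separates safe from unrestricted algorithms (C2). For laws with finite Fisher information, a unimodal density, or an atom, these results identify $\Pi(m,\delta)$ as the worst-case price of safety, up to polylogarithmic factors in cost and accuracy (C3). The price compares $m$ measurements of accuracy $\delta$ with one measurement of accuracy $\delta/\sqrt m$.

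We have not optimized the constants or logarithmic factors, and we report no numerical experiments. The price for an individual kernel and domain, and its analogue for heteroscedastic noise, are not determined here.
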